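# Adaptive coarse spaces without eigenvalue problems for a planar discontinuous Galerkin multiscale problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that in two dimensions a robust coarse space of nearly minimal size can be found without solving any eigenvalue problem. The setting is the $P_1$ symmetric interior penalty method with an arbitrary positive, elementwise constant scalar coefficient, on a shape regular mesh whose subdomains are topological discs with connected interfaces. A greedy procedure, driven by logarithmically many local solves with random data, cuts each interface into arcs, and each arc carries one coarse unknown. For a threshold $\lambda$, two resulting preconditioners have, with high probability, condition number $O(1+1/\lambda)$ independently of the contrast. The first is an additive Schwarz method. Apart from one function per interface, its coarse dimension is at most $3/2$ times the number of local Dirichlet-to-Neumann eigenvalues below $8\lambda$. The second uses local Neumann problems. Apart from one arc per interface, it needs at most nine times the rank of *any* coupling of these local problems that attains the condition number $c/\lambda$, where $c>0$ is a constant. Both results rest on a theorem for resistor networks in a disc: the Poincaré constant of any family of disjoint boundary arcs is determined, within a factor 48, by indicator functions of subarcs.

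## 1. Introduction

We study two-level preconditioners for the symmetric interior penalty discontinuous Galerkin (SIPG) discretization of a planar diffusion problem whose scalar coefficient may jump arbitrarily from element to element. A standard coarse space is robust when a weighted Poincaré inequality holds, and the usual sufficient condition for this is quasi-monotonicity of the coefficient [25]. When the inequality fails, one adds local eigenfunctions. Our aim is to give a simple necessary and sufficient condition for the inequality on subdomain interfaces, and to use it in place of the eigenvalue problems.

Spectral enrichment is well established for Schwarz methods [6, 12, 16, 27] and for substructuring methods [24]. Nonoverlapping Schwarz methods for discontinuous Galerkin (DG) discretizations go back to [10], and a recent spectral version based on subdomain Schur complements is given in [8]. To lower the cost, Eikeland, Marcinkowski and Rahman [7], following [13], solve essentially one-dimensional eigenvalue problems on thin patches along the interfaces. If all eigenfunctions below a threshold $\lambda$ are included, their condition number is $O(1+1/\lambda)$. A thin patch does not see connections through the interior of a subdomain, so it may select many unnecessary functions.

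Several constructions avoid eigenvalue problems. Among them are the nonspectral enrichments of [13], the frugal constraints of [17], the algebraic multiscale functions of [5], and the learned spaces of [22]. To our knowledge, none has been proved to be both robust and nearly minimal for all coefficients. Randomized range finders [3] come with guarantees, but spend at least one solve on each function that they select. A graph Laplacian can also be recovered by semidefinite programming from a number of matrix-vector products that is polylogarithmic in its size and condition number [19].

The present work shows that, in the plane, a one-dimensional procedure can take the whole subdomain into account. We represent each subdomain by a resistor network. To test an arc of an interface, we let a current enter through a subarc and leave through the rest of the arc, and record the dissipated power. For networks drawn in a disc, these tests determine the Poincaré constants within an absolute factor. They also determine all Dirichlet-to-Neumann (DtN) eigenvalues, up to absolute factors in the value and the index (Theorem 3.1). All tests can be estimated from the same logarithmic number of random solves, however many small eigenvalues there are.

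Cutting the interfaces greedily then gives a Schwarz method whose coarse dimension is controlled by the DtN eigenvalues and, on interfaces with a regular patch, by the eigenvalues of [7] (Theorem 3.2). For a variant with local Neumann problems, the coarse problem is nearly minimal among all possible ones, for each individual coefficient (Theorem 3.3).

Our starting point is known. The effective resistances between the boundary nodes of a network in a disc form a positive combination of circular splits; see Forcey [11], and [14, 20] for the relation to the dual network. Testing on single intervals is modelled on the theory of Carleson measures for Dirichlet-type spaces [1, 21], where the weights have a special form. Adaptive partitions as a tool for eigenvalue bounds go back to [2], and the random estimate of resistances is that of [26]. For general graphs, two-sided bounds for the $j$th DtN eigenvalue are given in [18], in terms of capacities of arbitrary subsets and with a loss of $j^6$.

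Section 2 describes the discrete problem. Section 3 defines the preconditioners and states the results, which are proved in Sections 4 and 5. Section 6 contains analytical examples. We write $x\lesssim y$ if $x\le Cy$, where $C$ depends only on the shape regularity of the mesh and on the penalty parameter, unless stated otherwise.

## 2. Discrete problem

Let $\Omega\subset\mathbb R^2$ be a polygon, and consider $-\nabla\cdot(\alpha\nabla u^*)=f^*$ with $u^*=0$ on $\partial\Omega$. Let $\mathcal T_h$ be a conforming, shape regular triangulation, and let $\alpha$ equal a constant $\alpha_\tau>0$ on each $\tau\in\mathcal T_h$. The space $V^h$ consists of the functions that are linear on each triangle.

For an edge $e$ of length $h_e$ between $\tau_+$ and $\tau_-$, with outer normals $n_\pm$, put
$$
\alpha_e=\frac{2\alpha_+\alpha_-}{\alpha_++\alpha_-},\qquad [u]=u_+n_++u_-n_-,\qquad \{\alpha\nabla u\}=\frac{\alpha_e}{2}(\nabla u_++\nabla u_-).
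$$
On a boundary edge put $\alpha_e=\alpha_\tau$, $[u]=un$ and $\{\alpha\nabla u\}=\alpha_\tau\nabla u$. The discrete solution $u_h^*\in V^h$ satisfies $a(u_h^*,v)=\int_\Omega f^*v$ for all $v\in V^h$, where
$$
a(u,v)=\sum_\tau\int_\tau\alpha\nabla u\cdot\nabla v-\sum_e\int_e\big(\{\alpha\nabla u\}\cdot[v]+\{\alpha\nabla v\}\cdot[u]\big)+\gamma\sum_e\frac{\alpha_e}{h_e}\int_e[u]\cdot[v].
$$
We also use
$$
\hat a(u,v)=\sum_\tau\int_\tau\alpha\nabla u\cdot\nabla v+\sum_e\frac{\alpha_e}{h_e}\int_e[u]\cdot[v].
$$

**Lemma 2.1** ([4, Lemma 2.3]; see also [7]). *If $\gamma$ exceeds a constant depending only on the shape regularity, then $a(u,u)\lesssim\hat a(u,u)\lesssim a(u,u)$ on $V^h$.*

We fix such a $\gamma$. Let $u_\tau$ be the mean of $u$ over $\tau$. Put $d_e(u)=u_{\tau_+}-u_{\tau_-}$ on interior edges and $d_e(u)=u_\tau$ on boundary edges. Since $\alpha_e\le2\alpha_\tau$ for $e\subset\partial\tau$, scaling gives
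$$
\frac{\alpha_e}{h_e}\int_e(u|_\tau-u_\tau)^2\lesssim\int_\tau\alpha|\nabla u|^2. \tag{2.1}
$$
Thus the edge term of $e$ in $\hat a(u,u)$ and the number $\alpha_ed_e(u)^2$ bound each other, up to a factor two and a multiple of the gradient terms of the adjacent triangles.

## 3. Two-level preconditioners

Divide $\Omega$ into nonoverlapping subdomains $\Omega_1,\dots,\Omega_N$, $N\ge2$, where each $\overline\Omega_k$ is a union of triangles homeomorphic to a closed disc. We assume that the edges shared by $\Omega_k$ and $\Omega_l$, if any, form a single path $\Gamma_{kl}$, called an interface. We assume the same for the edges of $\partial\Omega_k$ on $\partial\Omega$. The sizes and shapes of the subdomains are otherwise arbitrary.

Let $N_\Gamma$ be the number of interfaces and $\Gamma$ the set of all their edges. On $\Gamma_{kl}$ with $k<l$ we take $\tau_+\subset\Omega_k$.

### 3.1. Local spaces and local networks

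The local space $V_k$ consists of the functions in $V^h$ that vanish outside $\Omega_k$. Let $a_{\rm loc}$ be the form $\hat a$ with the edges of $\Gamma$ omitted. It is a sum of independent local Neumann forms.

A *network* is a finite connected graph with a conductance $c_{xy}>0$ on each link. Its energy is $E(v)=\sum_{xy}c_{xy}(v_x-v_y)^2$, with bilinear form $E(\cdot,\cdot)$. Some nodes, numbered $1,\dots,n$, are *terminals* and carry masses $m_i>0$. The network is *circular* if it can be drawn without crossings in a closed disc, with the terminals on the boundary in this order. An *arc* is a set of terminals $\{i,i+1,\dots,j\}$.

With sums taken over terminals, we write
$$
\langle f,g\rangle=\sum_i m_if_ig_i,\qquad \|f\|^2=\langle f,f\rangle,\qquad m(I)=\sum_{i\in I}m_i,\qquad \operatorname{Var}_I(v)=\min_{c\in\mathbb R}\sum_{i\in I}m_i(v_i-c)^2 .
$$
The DtN form assigns to terminal data the least energy of an extension. Its eigenvalues with respect to $\|\cdot\|^2$ are $0=\sigma_0<\sigma_1\le\dots\le\sigma_{n-1}$, and we put
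$$
\mathcal N(\lambda)=\#\{j\ge1:\sigma_j<\lambda\}.
$$
By the min-max principle, no space of dimension $\mathcal N(\lambda)$ or less approximates the terminal values of every $v$ with squared error at most $\lambda^{-1}E(v)$.

We attach two networks to each subdomain.

- The nodes of $G_k$ are the triangles of $\Omega_k$ and their edges. The edges on $\partial\Omega$, if any, are merged into one node, the *ground*. Each triangle is linked to each of its edges $e$ with conductance $\alpha_e$. The terminals are the $n_k$ edges of $\Gamma$ on $\partial\Omega_k$, with masses $m_e=\alpha_e$.
- The network $G_k^+$ has an additional link between any two consecutive edges of an interface $\Gamma_{kl}$. Its conductance is the minimum of $\alpha$ over their *fan*, the set of triangles of $\Omega_l$ at their common vertex.

Both are circular, as one sees by placing the nodes at barycenters and midpoints and drawing the additional links along $\partial\Omega_k$. We number the terminals so that each interface is an arc. The energies are denoted by $E_k\le E_k^+$, and $\mathcal N_k$ is the counting function of $G_k$.

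### 3.2. Selection of the arcs

For a function $f$ on the terminals with $\langle f,1\rangle=0$, let
$$
R(f)=\sup_{E(v)>0}\frac{\langle f,v\rangle^2}{E(v)} .
$$
This is the power dissipated when the current $m_if_i$ enters at terminal $i$. For arcs $J\subsetneq I$ define
$$
f_{J,I}=1_J-\frac{m(J)}{m(I)}1_I,\qquad t(I)=\max_{J\subsetneq I}\frac{R(f_{J,I})}{\|f_{J,I}\|^2},
$$
with $t(I)=0$ if $I$ is a single terminal.

Fix a threshold $\lambda>0$ and a failure probability $0<\eta<1$. On the network chosen for $\Omega_k$ we proceed as follows.

1. Put $s=\lceil11\ln(Nn_k^4/\eta)\rceil$. Orient the links and draw independent standard normal numbers $\xi^r_{xy}$. For $r=1,\dots,s$, solve
$$
E(z_r,v)=\sum_{xy}c_{xy}^{1/2}\,\xi^r_{xy}\,(v_x-v_y)\qquad\text{for all }v.
$$
2. Let $\tilde t(I)$ be $t(I)$ with $R(f)$ replaced by $\tilde R(f)=s^{-1}\sum_r\langle f,z_r\rangle^2$. An arc *passes* if $\tilde t(I)\le1/\lambda$, and *fails* otherwise.
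3. On each interface, start at the first unused terminal. Take an arc that passes and that either reaches the end of the interface or fails when the next terminal is added. Repeat until the interface is covered.

Single terminals pass, so the arc in step 3 can be found by doubling the length and then bisecting between a passing and a failing length. With partial sums, $\tilde t(I)$ costs $O(s|I|^2)$ operations. Steps 2 and 3 therefore take $O(sn_k^2\log(2n_k))$ operations in exact arithmetic. We denote by $K_{kl}$ the number of arcs into which $\Omega_k$ cuts $\Gamma_{kl}$.

### 3.3. Coarse space and preconditioned systems

**The Schwarz method.** Run the procedure on the networks $G_k^+$. Each interface is cut from both sides, and we keep the partition with fewer arcs.

For a function $v$ on all triangles and edges that vanishes on $\partial\Omega$, put $E_\Omega(v)=\sum_kE_k(v)$. Let $\iota v\in V^h$ be equal to $v_\tau$ on each $\tau$. For $g$ defined on $\Gamma$, let $\mathcal Hg$ be its extension of least energy $E_\Omega$. The coarse space is
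$$
V_0=\operatorname{span}\{\iota\mathcal H1_I:\ I\text{ a retained arc}\}.
$$
The function of an arc $I\subset\Gamma_{kl}$ has values in $[0,1]$ and vanishes outside $\Omega_k\cup\Omega_l$. With $T_k$ the $a$-orthogonal projection onto $V_k$, the preconditioned operator is $T=T_0+T_1+\dots+T_N$.

**The Neumann method.** Run the procedure on the networks $G_k$ and keep the cuts made from both sides. Let $K$ be the total number of resulting arcs. The preconditioner is the symmetric form $b$ given by
$$
b(u,u)=a_{\rm loc}(u,u)+\sum_I\frac1{m(I)}\Big(\sum_{e\in I}m_ed_e(u)\Big)^2 .
$$
It penalizes only the mean jump over each arc, so it differs from $a_{\rm loc}$ by a form of rank at most $K$. Introduce the mean jumps as unknowns and eliminate $u$, as in FETI [9]. The inversion of $b$ then reduces to local Neumann problems and a coarse problem, with one unknown per arc and one per floating subdomain.

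### 3.4. Condition number and coarse dimension

**Theorem 3.1.** *Consider a circular network with arbitrary conductances and masses.*

*(a) For disjoint arcs $I_1,\dots,I_p$, the best constant $C_P$ in $\sum_j\operatorname{Var}_{I_j}(v)\le C_PE(v)$ satisfies*
$$
\max_jt(I_j)\le C_P\le48\max_jt(I_j).
$$

*(b) Suppose that $p$ arcs, any two of which share at most one terminal, all satisfy $t(I)>1/\lambda$. Then $p\le(2+\varepsilon)\,\mathcal N(4\lambda/\varepsilon)$ for $0<\varepsilon\le1$.*

*(c) Let $t_j$ be the least value of $\max_It(I)$ over the partitions of the terminals into at most $j$ arcs. Then*
$$
\tfrac14\,t_{3j-2}\le\frac1{\sigma_j}\le48\,t_j,\qquad 1\le j\le n-1 .
$$

For the comparison with [7], the *patch* of $\Gamma_{kl}$ is the set of triangles that contain an inner vertex of this path. We call the patch *regular* if the following conditions hold.

- It is nonempty and has no edge on $\partial\Omega$.
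- None of its triangles has two edges on $\Gamma_{kl}$.
- Its triangles in $\Omega_l$ form a chain that meets the edges of $\Gamma_{kl}$ in order, and only consecutive triangles of the chain share an edge.

Straight interior interfaces in a uniform mesh are of this kind. The eigenvalue problem of [7] compares the terms of $\hat a$ on the triangles and inner edges of the patch with $h^{-2}\int_{\rm patch}\alpha u^2$. Here $h$ is the mesh size, and $u$ is a DG function on the patch that vanishes at the endpoints of $\Gamma_{kl}$. Let $M_{kl}(\lambda)$ be the number of its eigenvalues below $\lambda$.

**Theorem 3.2.** *With probability at least $1-\eta$, the Schwarz method has the following properties.*

*(a) For all $u\in V^h$, $\ (1+1/\lambda)^{-1}a(u,u)\lesssim a(Tu,u)\lesssim a(u,u)$.*

*(b) For $0<\varepsilon\le1$, $\ \dim V_0\le N_\Gamma+(1+\varepsilon/2)\sum_k\mathcal N_k(8\lambda/\varepsilon)$.*

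*(c) If the mesh is quasi-uniform, an interface $\Gamma_{kl}$ with a regular patch carries at most $3M_{kl}(C\lambda)+C$ coarse functions. Here $C$ depends only on the shape regularity and the quasi-uniformity.*

**Theorem 3.3.** *There is $c>0$, depending only on the shape regularity and on $\gamma$, such that with probability at least $1-\eta$ the Neumann method has the following properties.*

*(a) For all $u\in V^h$, $\ b(u,u)\lesssim a(u,u)\lesssim(1+1/\lambda)\,b(u,u)$.*

*(b) Let $\rho$ be any symmetric form of rank $r$ on $V^h$ such that $a_{\rm loc}+\rho$ is positive definite. If the condition number of $a$ relative to $a_{\rm loc}+\rho$ is at most $c/\lambda$, then*
$$
K\le N_\Gamma+9r .
$$

**Remark 3.4.** The logarithmic count of solves concerns the selection of the coarse unknowns. Forming the coarse matrix still takes one local solve per arc and adjacent subdomain. Near minimality among all coarse problems is asserted for the Neumann method only. For the Schwarz method the comparison is with the local eigenvalue counts.

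## 4. Proof of Theorem 3.1

Planarity enters only through the first lemma. It is equivalent to the split decomposition in [11], and we include a short proof.

**Lemma 4.1.** *For a circular network there are numbers $w_A\ge0$, indexed by the arcs, such that*
$$
R(f)=\sum_Aw_A\langle f,1_A\rangle^2\qquad\text{whenever }\langle f,1\rangle=0 .
$$

*Proof.* Put $q_i=m_if_i$, and let $L^+$ be the pseudoinverse of the network Laplacian. Then $R(f)=q^TL^+q$. The effective resistances are $r_{ij}=L^+_{ii}+L^+_{jj}-2L^+_{ij}$. Since $\sum_i q_i=0$, we get $R(f)=-\frac12\sum_{i,j}q_iq_jr_{ij}$.

Give each subgraph the product of its conductances as its weight. By Kirchhoff's formula [23, Chapter 4], $r_{ij}$ is the total weight of the spanning forests with two trees that separate $i$ from $j$, divided by the total weight of the spanning trees. For a spanning forest with two trees, let $A$ be the set of terminals in the tree that does not contain terminal 1. The contribution of this forest to $R(f)$ is a positive multiple of
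$$
-\Big(\sum_{i\in A}q_i\Big)\Big(\sum_{j\notin A}q_j\Big)=\langle f,1_A\rangle^2 .
$$
Suppose that $i<j<l$ with $i,l\in A$ and $j\notin A$. The two trees then contain disjoint paths from $1$ to $j$ and from $i$ to $l$, which is impossible in a disc. Hence $A$ is an arc or is empty. ∎

**Lemma 4.2.** *Let $I_1,\dots,I_p$ be arcs, any two of which share at most one terminal. If $f_j$ is supported in $I_j$ and $\langle f_j,1\rangle=0$, then*
$$
R\Big(\sum_jf_j\Big)\le2\sum_jR(f_j).
$$

*Proof.* Let $A=\{i,\dots,l\}$. If $\langle f_j,1_A\rangle\ne0$, then $I_j$ meets both $A$ and its complement, so it contains $\{i-1,i\}$ or $\{l,l+1\}$. This happens for at most two indices $j$. Therefore $\langle\sum_jf_j,1_A\rangle^2\le2\sum_j\langle f_j,1_A\rangle^2$, and Lemma 4.1 gives the claim. ∎

The next lemma shows that the test functions $f_{J,I}$ control all functions on an arc.

**Lemma 4.3.** *If $f$ is supported in an arc $I$ and $\langle f,1\rangle=0$, then $R(f)\le24\,t(I)\|f\|^2$.*

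*Proof.* Both sides scale in the same way with the masses, so we assume $m(I)=1$ and write $t=t(I)$. Close $I$ into a cycle, and call a set of cyclically consecutive terminals a *segment*. We allow the empty set and $I$ itself.

For a segment $J$ put $f_J=1_J-m(J)1_I$. Either $J$ or $I\setminus J$ is an arc, and $f_{I\setminus J}=-f_J$. Hence
$$
R(f_J)\le t\,m(J)\,(1-m(J)). \tag{4.1}
$$
For functions of mean zero on $I$, the number $\langle f,1_A\rangle^2$ does not change when $A$ is replaced by $A\cap I$ or by $I\setminus A$. We may therefore take the sum in Lemma 4.1 over nonempty segments $A$ with $m(A)\le1/2$. For $U\subset I$ define
$$
\nu(U)=\sum_{A\subset U}w_A\,m(A)^2 .
$$

*Step 1: $\nu(U)\le4t\,m(U)$ for every $U\subset I$.* If $A\subset J$, then $\langle f_J,1_A\rangle=m(A)(1-m(J))$. For a segment $J\ne I$, (4.1) thus gives
$$
\nu(J)\le t\,\frac{m(J)}{1-m(J)}. \tag{4.2}
$$

To treat long segments, represent the terminals of $I$ by consecutive pieces of lengths $m_i$ on a circle of length one. For a half circle $D$, let $g_i$ be the fraction of piece $i$ that lies in $D$. The sets $\{g>y\}$ are segments, and on $I$ we have
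$$
g-\tfrac12=\int_0^1f_{\{g>y\}}\,dy .
$$
By (4.1) and the convexity of $R$,
$$
\sum_Aw_A\Big(\operatorname{length}(A\cap D)-\frac{m(A)}2\Big)^2=R\big((g-\tfrac12)1_I\big)\le\frac t4 .
$$
Now choose $D$ uniformly at random. If no endpoint of $D$ lies in $A$, the expression in parentheses on the left equals $\pm m(A)/2$. Otherwise, almost surely exactly one endpoint lies in $A$, and the expression is uniformly distributed on $[-m(A)/2,m(A)/2]$. Its mean square is therefore at least $m(A)^2/12$. This proves $\nu(I)\le3t$.

Use (4.2) when $m(J)\le3/4$, and $\nu(J)\le3t$ otherwise. We obtain $\nu(J)\le4t\,m(J)$ for all segments. A general $U$ is the disjoint union of its maximal segments, and each $A\subset U$ lies in one of them. This completes the step.

*Step 2: reduction to a maximal function.* Let $\mu_A=\langle|f|,1_A\rangle/m(A)$. For $i\in I$, let $F_i$ be the largest $\mu_A$ over all segments $A$ containing $i$, and put $U_y=\{F>y\}$. If $\mu_A>y$, then $A\subset U_y$. Hence
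$$
R(f)\le\sum_Aw_A\,m(A)^2\mu_A^2\le\int_0^\infty2y\,\nu(U_y)\,dy\le4t\,\|F\|^2 .
$$

*Step 3: $\|F\|\le(1+\sqrt2)\|f\|$.* This is the maximal inequality of [15], here on a cycle. The set $U_y$ is the union of the segments with $\mu_A>y$. Choose a minimal subfamily with the same union. Among three segments with a common point, one lies in the union of the other two, so no terminal is covered more than twice. Summing over the subfamily gives
$$
0\le\sum_A\langle|f|-y,1_A\rangle\le\langle|f|-y,1_{U_y}\rangle+\langle(|f|-y)_+,1_I\rangle .
$$
Integration over $y>0$ yields $\|F\|^2\le2\langle|f|,F\rangle+\|f\|^2$, and the inequality follows.

Since $4(1+\sqrt2)^2<24$, the lemma is proved. ∎

**Lemma 4.4.** *Let $0<\varepsilon\le1$. A positive semidefinite $p\times p$ matrix with unit diagonal and norm at most 2 has at least $p/(2+\varepsilon)$ eigenvalues greater than $\varepsilon/2$.*

*Proof.* Let $r$ be the number of eigenvalues greater than $\delta=\varepsilon/(1+\varepsilon)$, and note that $\delta\ge\varepsilon/2$. The trace gives $p\le2r+\delta(p-r)$, that is, $r\ge p/(2+\varepsilon)$. ∎

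*Proof of Theorem 3.1.* (a) For an arc $I$ of the family,
$$
\langle f_{J,I},v\rangle^2\le\|f_{J,I}\|^2\operatorname{Var}_I(v)\le C_P\|f_{J,I}\|^2E(v),
$$
which is the lower bound. For the upper bound, let $f_j$ equal $v$ minus its weighted mean on $I_j$, and zero elsewhere. Put $f=\sum_jf_j$. Then $\sum_j\operatorname{Var}_{I_j}(v)=\|f\|^2=\langle f,v\rangle$. By Lemmas 4.2 and 4.3,
$$
\|f\|^4\le R(f)E(v)\le48\max_jt(I_j)\,\|f\|^2E(v).
$$

(b) On each arc choose $f_j$ of mean zero with $R(f_j)=1$ and $\|f_j\|^2<\lambda$. For $x\in\mathbb R^p$ put $f_x=\sum_jx_jf_j$. Every arc has at least two terminals, so no terminal lies in three arcs, and $\|f_x\|^2\le2\lambda|x|^2$.

By Lemma 4.2, the form $x\mapsto R(f_x)$ satisfies the hypotheses of Lemma 4.4. For nonzero $x$ in a subspace of dimension at least $p/(2+\varepsilon)$, we thus have
$$
R(f_x)>\frac\varepsilon2|x|^2\ge\frac{\varepsilon}{4\lambda}\|f_x\|^2 .
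$$
In particular $x\mapsto f_x$ is injective on this subspace. The eigenvalues of $R$ on the functions of mean zero are $1/\sigma_j$, $j\ge1$, so the min-max principle gives (b).

(c) Given a partition into at most $j$ arcs, some nonzero combination of the eigenfunctions for $\sigma_0,\dots,\sigma_j$ has mean zero on every arc. Part (a) then gives $1/\sigma_j\le48t_j$.

For the other bound, apply step 3 of the procedure to the whole terminal set, with the exact values $t(I)$ and with $\lambda=\sigma_j/4$. Extend each resulting arc but the last by the next terminal. The extended arcs satisfy the hypotheses of (b), so there are at most $3\mathcal N(\sigma_j)\le3(j-1)$ of them. Hence $t_{3j-2}\le4/\sigma_j$. ∎

## 5. Proofs of Theorems 3.2 and 3.3

We first record what the selection procedure delivers.

**Lemma 5.1.** *Run the procedure on the networks $G_k$, or on the networks $G_k^+$. With probability at least $1-\eta$, the following hold for every $k$, every $v$ and every $0<\varepsilon\le1$:*
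$$
\sum_I\operatorname{Var}_I(v)\le\frac{96}{\lambda}E(v), \tag{5.1}
$$
$$
\sum_l(K_{kl}-1)\le(2+\varepsilon)\,\mathcal N_k(8\lambda/\varepsilon),\qquad K_{kl}-1\le3\,\mathcal N_{kl}(8\lambda). \tag{5.2}
$$
*Here $I$ runs over the arcs selected by $\Omega_k$, and $E$ is the energy of the network used. The function $\mathcal N_{kl}$ is the counting function of that network when only the edges of $\Gamma_{kl}$ are terminals.*

*Proof.* Let $f\ne0$ have mean zero, and let $w$ solve $E(w,v)=\langle f,v\rangle$ for all $v$. Then
$$
\langle f,z_r\rangle=E(z_r,w)=\sum_{xy}c_{xy}^{1/2}\xi_{xy}^r(w_x-w_y)
$$
is a centered normal variable of variance $E(w)=R(f)$. Hence $s\tilde R(f)/R(f)$ has the $\chi^2$ distribution with $s$ degrees of freedom. The Chernoff bound $(xe^{1-x})^{s/2}$, at $x=1/2$ and $x=2$, shows that $\tilde R(f)/R(f)\notin[1/2,2]$ with probability at most $2e^{-s/11}$.

There are at most $n_k^4/2$ pairs $J\subsetneq I$. With probability at least $1-\eta$, we therefore have $t(I)/2\le\tilde t(I)\le2t(I)$ for all arcs of all subdomains.

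On this event the selected arcs satisfy $t(I)\le2/\lambda$, and Theorem 3.1(a) gives (5.1). Extend each selected arc, except the last one of each interface, by the next terminal. The extended arcs satisfy $t(I)>1/(2\lambda)$, and any two share at most one terminal. Apply Theorem 3.1(b), once with all terminals and once with those of $\Gamma_{kl}$ only. This gives (5.2), since the additional links of $G_k^+$ can only raise the eigenvalues. ∎

From now on we assume (5.1) and (5.2). We also use the following observation. The least energy extensions of the eigenfunctions with $\sigma_j<8\lambda$, including the constant, span a space of dimension $\mathcal N(8\lambda)+1$. It contains a subspace $Y$ of functions that vanish at the ground, if there is one, such that
$$
\dim Y=\mathcal N(8\lambda),\qquad E(v)\le8\lambda\|v\|^2\quad\text{for }v\in Y. \tag{5.3}
$$
On $Y$, $\|\cdot\|$ is a norm.

*Proof of Theorem 3.2.* (a) Each edge belongs to at most two subdomains, so for $u_k\in V_k$,
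$$
\hat a\Big(\sum_{k=1}^Nu_k,\sum_{k=1}^Nu_k\Big)\le2\sum_{k=1}^N\hat a(u_k,u_k). \tag{5.4}
$$
With Lemma 2.1 this gives the upper bound. By the abstract Schwarz theory [28, Chapter 2], the lower bound follows once every $u\in V^h$ is written as $\sum_{k=0}^Nu_k$, with $u_k\in V_k$ and
$$
\sum_{k=0}^Na(u_k,u_k)\lesssim(1+1/\lambda)\,a(u,u).
$$

Define $v_\tau=u_\tau$ on triangles and $v_e=0$ on boundary edges. On interior edges let
$$
v_e=\frac{\alpha_+u_{\tau_+}+\alpha_-u_{\tau_-}}{\alpha_++\alpha_-}.
$$
A direct computation and (2.1) give
$$
\sum_\tau\sum_{e\subset\partial\tau}\alpha_\tau(v_\tau-v_e)^2\le\sum_e\alpha_ed_e(u)^2\lesssim a(u,u).
$$
The left side is at least $E_\Omega(v)/2$. It also controls the additional links of the networks $G_k^+$. Indeed, the difference across such a link is a sum of boundedly many differences $\pm(v_\tau-v_e)$ along its fan, each $\alpha_\tau$ in the fan is at least the conductance of the link, and each pair $(\tau,e)$ occurs in at most two fans. Thus $\sum_kE_k^+(v)\lesssim a(u,u)$.

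Let $\Pi v$ be the function on $\Gamma$ that equals the weighted mean of $v$ on each retained arc. By (5.1), with the norm taken over all of $\Gamma$,
$$
\|v-\Pi v\|^2\lesssim\lambda^{-1}a(u,u). \tag{5.5}
$$
Put $u_0=\iota\mathcal H\Pi v\in V_0$, and let $u_k\in V_k$ be the restriction of $u-u_0$ to $\Omega_k$. Then $u-u_0=(u-\iota v)+\iota w$, where
$$
w=(v-\mathcal Hv)+\mathcal H(v-\Pi v).
$$
Comparison with the extension by zero shows that $E_\Omega(\mathcal Hg)\le2\|g\|^2$. The two parts of $w$ are $E_\Omega$-orthogonal, so $E_\Omega(w)\le E_\Omega(v)+2\|v-\Pi v\|^2$. Moreover, $w=v-\Pi v$ on $\Gamma$.

Inserting $w_e$ into each edge term, we find that the $\hat a$-energies of the restrictions of $\iota w$ to the subdomains sum to at most $2E_\Omega(w)+4\|w\|^2$. By (2.1), those of $u-\iota v$ sum to at most a multiple of $a(u,u)$. Together with (5.5), this gives
$$
\sum_{k=1}^Na(u_k,u_k)\lesssim(1+1/\lambda)\,a(u,u).
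$$
The same bound for $u_0=u-\sum_{k\ge1}u_k$ follows from (5.4).

(b) The interface $\Gamma_{kl}$ carries
$$
\min(K_{kl},K_{lk})\le1+\tfrac12(K_{kl}-1)+\tfrac12(K_{lk}-1)
$$
functions. Sum over the interfaces and use (5.2).

(c) Let $Y$ be the space (5.3) for $G_k^+$ with terminal set $\Gamma_{kl}$. To $v\in Y$ we assign a piecewise constant function $u$ on the patch. In $\Omega_k$ put $u=v_\tau$.

For consecutive edges $e,e'$ of $\Gamma_{kl}$, the fan is the part of the chain that runs from the triangle on $e$ to the triangle on $e'$. Choose an inner edge of the fan that belongs to a triangle of least coefficient. Its weight is at most twice the conductance of the link $ee'$. Put $u=v_e$ before this edge and $u=v_{e'}$ after it. This defines $u$ consistently on the chain.

By construction, the patch energy of $u$ is at most $2E_k^+(v)\le16\lambda\|v\|^2$. The triangle of $\Omega_l$ on $e$ has the value $v_e$ and a coefficient of at least $\alpha_e/2$. Quasi-uniformity therefore gives $\|v\|^2\le Ch^{-2}\int_{\rm patch}\alpha u^2$. In particular the map $v\mapsto u$ is injective.

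A bounded number of linear conditions makes $u$ vanish on the triangles at the endpoints of $\Gamma_{kl}$. By the min-max principle, $\mathcal N_{kl}(8\lambda)\le M_{kl}(C\lambda)+C$ with a larger $C$. The second bound in (5.2) completes the proof. ∎

*Proof of Theorem 3.3.* (a) Regard $d(u)$ as a function on $\Gamma$. By (2.1) and Lemma 2.1, $a(u,u)$ is equivalent to
$$
a_{\rm loc}(u,u)+\|d(u)\|^2=b(u,u)+\sum_I\operatorname{Var}_I(d(u)).
$$
This gives $b(u,u)\lesssim a(u,u)$.

Define $v^k$ on $G_k$ in the same way as $v$ in the preceding proof, except that each terminal takes the value of its adjacent triangle in $\Omega_k$. Then $\sum_kE_k(v^k)\lesssim a_{\rm loc}(u,u)$, and $d(u)=v^k-v^l$ on $\Gamma_{kl}$ for $k<l$. Subdividing an arc does not increase the sum of the variances. Hence (5.1) gives
$$
\sum_I\operatorname{Var}_I(d(u))\le\frac{192}\lambda\sum_kE_k(v^k)\lesssim\lambda^{-1}b(u,u).
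$$

(b) We take $c\le1/128$. A condition number is at least one, so the hypothesis implies $\lambda\le1/128$. There are fewer than $2\,\#\mathcal T_h$ interior edges, so we may assume $r<2\,\#\mathcal T_h$.

The kernel of $\rho$ then contains a nonzero function with mean zero on every triangle. For this function $a(u,u)\lesssim a_{\rm loc}(u,u)$ by (2.1). The least eigenvalue of $a$ relative to $a_{\rm loc}+\rho$ is thus at most a constant. By the bound on the condition number,
$$
\hat a(u,u)\le C_1\frac c\lambda\,a_{\rm loc}(u,u)\qquad\text{for }u\in\ker\rho, \tag{5.6}
$$
where $C_1$ depends only on the shape regularity and on $\gamma$.

Let $Y_k$ be the space (5.3) for $G_k$. For $x=(v^1,\dots,v^N)\in\bigoplus_kY_k$, put $|x|^2=\sum_k\|v^k\|^2$, and define $Dx=v^k-v^l$ on $\Gamma_{kl}$ for $k<l$. In orthonormal bases of the spaces $Y_k$, the form $\|Dx\|^2$ has unit diagonal, and it is at most $2|x|^2$. By Lemma 4.4 with $\varepsilon=1$, there is a subspace $Z$ such that
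$$
\dim Z\ge\tfrac13\sum_k\mathcal N_k(8\lambda),\qquad\|Dx\|^2\ge\tfrac12|x|^2\quad\text{for }x\in Z .
$$

For $x\in Z$ let $u=v^k_\tau$ on each $\tau\subset\Omega_k$. Both $a_{\rm loc}(u,u)$ and $\|d(u)-Dx\|^2$ are at most
$$
2\sum_kE_k(v^k)\le16\lambda|x|^2\le\tfrac18|x|^2 .
$$
By the triangle inequality, $\hat a(u,u)\ge\|d(u)\|^2\ge|x|^2/8$. In particular $x\mapsto u$ is injective.

If $x\ne0$ and $u\in\ker\rho$, then (5.6) gives $1/8\le16C_1c$. We choose $c$ so small that this is false. Then $r\ge\dim Z$, and (5.2) yields
$$
K\le N_\Gamma+\sum_k\sum_l(K_{kl}-1)\le N_\Gamma+3\sum_k\mathcal N_k(8\lambda)\le N_\Gamma+9r .
$$
∎

**Remark 5.2 (larger local spaces).** Theorem 3.1 allows arbitrary masses, so the construction also applies to the local spaces $V_k+V_l$, one for each interface.

The Schur complement $S(g)=E_\Omega(\mathcal Hg)$ is a nonnegative combination of terms $(g_e-g_{e'})^2$ and $g_e^2$. Its diagonal block on $\Gamma_{kl}$ is therefore $S_{kl}(g)=L_{kl}(g)+\sum_em_eg_e^2$. Here $L_{kl}$ collects the differences within $\Gamma_{kl}$, and $m=S_{kl}1$. These masses are positive, because every $e\in\Gamma_{kl}$ is connected through $\Omega_k$ to a boundary edge of $\Omega_k$ outside $\Gamma_{kl}$. Select the arcs with these masses, and use the coarse functions $\iota\mathcal HS_{kl}^{-1}(m1_I)$.

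With $v$ as in the proof of Theorem 3.2(a), the function $g=S_{kl}^{-1}(m\Pi v)$ minimizes $L_{kl}(g)+\|g-\Pi v\|^2_{\Gamma_{kl}}$. Hence
$$
S_{kl}(v-g)\le L_{kl}(v)+\|v-\Pi v\|_{\Gamma_{kl}}^2 .
$$
Since $\sum L_{kl}(v)\le E_\Omega(v)$, the functions $\iota\mathcal H((v-g)1_{\Gamma_{kl}})$ have total energy $\lesssim(1+1/\lambda)a(u,u)$. The remaining parts, $u-\iota v$ and $\iota(v-\mathcal Hv)$, split over the subdomains as before. Thus Theorem 3.2(a) holds, with constants that also depend on the largest number of neighbors of a subdomain. Part (b) holds with $\mathcal N_k$ computed for the new masses.

## 6. Examples

The examples are analytical; we report no numerical experiments.

**Constant coefficient.** Take $\alpha=1$, a uniform mesh, square subdomains of side $H$, and $\lambda\le1$. For an arc of $\ell$ edges, the broken trace and Poincaré inequalities on the adjacent square of side $\ell h$ give $t(I)\lesssim\ell$; cf. [10]. On the event of Lemma 5.1, an interface is therefore cut into $O(1+\lambda H/h)$ arcs.

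On the thin patch, a hat function extending over $\ell$ edges has Rayleigh quotient $O(\ell^{-2})$. Disjoint hats show that $1+M_{kl}(\lambda)\gtrsim\sqrt\lambda\,H/h$. To guarantee the condition number $O(H/h)$, the bound of [7] thus asks for at least of the order of $\sqrt{H/h}$ eigenfunctions per interface, while a bounded number of arcs suffices.

**Nested channels.** The factor $2+\varepsilon$ in Theorem 3.1(b) cannot be replaced by a number below 2. Take $2p$ terminals of unit mass. Link $i$ to $2p+1-i$ with conductance 1 for $i\le p$, and link $i$ to $i+1$ with conductance $\delta$ for $i<p$. This network is circular. For fixed $0<\lambda\le2$ and small $\delta$, it has $\mathcal N(\lambda)=p-1$.

Each of the $2p-2$ arcs $\{i,i+1\}$ with $i\ne p$ has $t\ge1/(2\delta)$. It also follows that every partition into arcs with $C_P<1/(2\delta)$ has at least $2p-1$ members.

**Interlocking combs.** The hypothesis that the network is circular cannot be dropped. Take $n$ terminals of unit mass on a line. Link the odd ones to one extra node and the even ones to another, with conductance 1, and join the two extra nodes with conductance $\delta$. Then $n-2$ eigenvalues equal 1, so only one nonzero eigenvalue is small. Yet neighboring terminals have effective resistance at least $1/\delta$, so a partition into arcs with $C_P<1/(2\delta)$ consists of single terminals.

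Such configurations can arise when the networks of both adjacent subdomains are joined along an interface, and in three dimensions. This is why the procedure uses one full subdomain at a time, and why our results are restricted to the plane.

## References

1. N. Arcozzi, R. Rochberg, and E. Sawyer, *Carleson measures for analytic Besov spaces*, Rev. Mat. Iberoamericana 18 (2002).
2. M. Sh. Birman and M. Z. Solomjak, *Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$*, Mat. Sb. 73 (1967).
3. A. Buhr and K. Smetana, *Randomized local model order reduction*, SIAM J. Sci. Comput. 40 (2018).
4. Z. Cai, X. Ye, and S. Zhang, *Discontinuous Galerkin finite element methods for interface problems: a priori and a posteriori error estimations*, SIAM J. Numer. Anal. 49 (2011).
5. F. Cumaru, H. Hajibeygi, C. Vuik, and A. Heinlein, *An algebraic multiscale framework for two-level overlapping Schwarz preconditioners*, arXiv:2610.16359.
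6. V. Dolean, F. Nataf, R. Scheichl, and N. Spillane, *Analysis of a two-level Schwarz method with coarse spaces based on local Dirichlet-to-Neumann maps*, Comput. Methods Appl. Math. 12 (2012).
7. E. Eikeland, L. Marcinkowski, and T. Rahman, *Adaptive coarse space for domain decomposition methods for a $P_1$ discontinuous Galerkin multiscale problem*, arXiv:1706.02325.
8. M. S. Fabien, S. Liu, and M. Sarkis, *A nonoverlapping spectral additive Schwarz method for interior penalty discontinuous Galerkin discretizations of anisotropic elliptic problems*, arXiv:2609.30639.
9. C. Farhat and F.-X. Roux, *A method of finite element tearing and interconnecting and its parallel solution algorithm*, Internat. J. Numer. Methods Engrg. 32 (1991).
10. X. Feng and O. A. Karakashian, *Two-level additive Schwarz methods for a discontinuous Galerkin approximation of second order elliptic problems*, SIAM J. Numer. Anal. 39 (2001).
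11. S. Forcey, *Circular planar electrical networks, split systems, and phylogenetic networks*, arXiv:2108.00550.
12. J. Galvis and Y. Efendiev, *Domain decomposition preconditioners for multiscale flows in high-contrast media*, Multiscale Model. Simul. 8 (2010).
13. M. J. Gander, A. Loneland, and T. Rahman, *Analysis of a new harmonically enriched multiscale coarse space for domain decomposition methods*, arXiv:1512.05285.
14. V. Gorbounov and A. Kazakov, *Electrical networks and data analysis in phylogenetics*, arXiv:2501.01383.
15. L. Grafakos and J. Kinnunen, *Sharp inequalities for maximal functions associated with general measures*, Proc. Roy. Soc. Edinburgh Sect. A 128 (1998).
16. A. Heinlein, A. Klawonn, J. Knepper, and O. Rheinbach, *Adaptive GDSW coarse spaces for overlapping Schwarz methods in three dimensions*, SIAM J. Sci. Comput. 41 (2019).
17. A. Heinlein, A. Klawonn, M. Lanser, and J. Weber, *A frugal FETI-DP and BDDC coarse space for heterogeneous problems*, Electron. Trans. Numer. Anal. 53 (2020).
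18. B. Hua, F. Münch, and T. Wang, *Cheeger type inequalities associated with isocapacitary constants on graphs*, arXiv:2406.12583.
19. A. Jambulapati, J. Li, C. Musco, K. Shiragur, A. Sidford, and K. Tian, *Structured semidefinite programming for recovering structured preconditioners*, NeurIPS 2023.
20. R. W. Kenyon and D. B. Wilson, *Boundary partitions in trees and dimers*, Trans. Amer. Math. Soc. 363 (2011).
21. R. Kerman and E. Sawyer, *Carleson measures and multipliers of Dirichlet-type spaces*, Trans. Amer. Math. Soc. 309 (1988).
22. Y. Liu, T. S. Au Yeung, E. T. Chung, and S. See, *Graph-based meshfree multi-scale coarse space approximation for two-level Schwarz methods*, arXiv:2603.26149.
23. R. Lyons and Y. Peres, *Probability on Trees and Networks*, Cambridge University Press, 2016.
24. J. Mandel and B. Sousedík, *Adaptive selection of face coarse degrees of freedom in the BDDC and the FETI-DP iterative substructuring methods*, Comput. Methods Appl. Mech. Engrg. 196 (2007).
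25. C. Pechstein and R. Scheichl, *Weighted Poincaré inequalities*, IMA J. Numer. Anal. 33 (2013).
26. D. A. Spielman and N. Srivastava, *Graph sparsification by effective resistances*, SIAM J. Comput. 40 (2011).
27. N. Spillane, V. Dolean, P. Hauret, F. Nataf, C. Pechstein, and R. Scheichl, *Abstract robust coarse spaces for systems of PDEs via generalized eigenproblems in the overlaps*, Numer. Math. 126 (2014).
28. A. Toselli and O. Widlund, *Domain Decomposition Methods: Algorithms and Theory*, Springer, 2005.
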